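# Matching many clusterings: ball growing has the optimal exponent at every even diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $D$-family-matching groups the clusters of several clusterings into meta-clusters of diameter at most $D$. Its score counts the items whose clusters all lie in one meta-cluster. For even $D$ and clusterings with $r$ clusters, classical ball growing keeps a fraction $r^{-2/D}$ of the items. Matching lower bounds for decompositions of this kind usually rest on the Erdős girth conjecture. We obtain them without it.

First, for every $\varepsilon>0$ and every fixed $D$, we construct $O(\varepsilon^{-2})$ explicit clusterings for which no $D$-family-matching keeps more than a fraction $r^{-(2-\varepsilon)/D}$ of the items. Second, for every even $D$, we prove that approximating the best score within $n^{(2-\varepsilon)/D}$ is NP-hard, again for $O(\varepsilon^{-2})$ clusterings, with $n$ clusters in total. Ball growing achieves the ratio $n^{2/D}$.

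Third, we determine two classical trade-offs for general $n$-vertex graphs up to an additive constant. For fixed $k\ge2$, the least diameter that always permits a cover of the radius-one neighborhoods with overlap $n^{1/k+o(1)}$ lies between $4k-4$ and $4k-2$. The least diameter that always permits a network decomposition with $n^{1/k+o(1)}$ colors is $2k-3$ or $2k-2$. We do not determine the exponent for just two clusterings, or for odd $D$.

**Key-words:** comparison of clusterings, low-diameter decompositions, sparse covers, girth conjecture, BCH codes, hardness of approximation

## 1 Introduction

### 1.1 Meta-clusters, ball growing and the girth barrier

**Comparing clusterings.** Two runs of a clustering algorithm often differ by merges and splits, which a one-to-one matching of clusters cannot describe. Cazals, Mazauric and Tetley [6] therefore proposed to match groups of clusters; see also [7]. Each group, called a *meta-cluster*, must have diameter at most $D$ in the intersection graph of the clusters. They proved NP-completeness results and asked how well the best score can be approximated. Their wider aim was to find meta-clusters that persist across algorithms and parameter settings. This calls for comparing many clusterings at once, as is done for cluster ensembles [15]. Two questions follow. How much of the data can meta-clusters of diameter $D$ always explain? How close to the best explanation can an efficient algorithm come?

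**Low-diameter decompositions.** The standard tool is ball growing [3]: enlarge a ball until its growth slows down, cut it out, and repeat. With radius at most $k$, hence diameter $D=2k$, this loses a factor $n^{1/k}=n^{2/D}$. The same idea underlies two basic structures of distributed computing. Awerbuch and Peleg [4] construct neighborhood covers with diameter $4k-2$ and overlap $O(kn^{1/k})$. Linial and Saks [13] construct network decompositions with diameter $2k-2$ and $O(n^{1/k}\log n)$ colors.

**Lower bounds.** These exponents are known to be right up to a constant factor. The factor is hard to determine because a set of diameter $2k$ can be much larger than a ball of radius $k$. In a random graph, for instance, the diameter is essentially equal to the radius.

The classical examples come from graphs of large girth. In a graph of girth more than $D+1$, delete each edge with probability $1/2$. The ends of a deleted edge are then more than $D$ apart, and a union bound shows that all sets of diameter $D$ are sparse. Graphs of degree $d$ and girth $c\log_d n$ thus lead to an exponent of about $c/D$. Random graphs have $c=1$, and the constructions of [11, 14] have $c=4/3$. A recent construction, quoted in [10, Lemma 5], reaches $c=8/5$. The value $c=2$ corresponds to the Erdős girth conjecture, which is open. Bodwin and Lopez [5] recently bypassed this conjecture for a different problem, degree fault tolerant spanners.

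### 1.2 Main contributions

**Rationale.** With two clusterings, an item is an edge of the intersection graph. With $m$ clusterings it is a clique, and a clique can be much harder to enclose than an edge of the same diameter.

We work in the Cayley graph of a BCH code. This graph has many short cycles, and its spectrum only yields the exponent $1/D$ for pairs of points. Our items are bundles of random walks with a common origin, in which any two walks share half of their increments. A bundle has the same diameter as one walk, but almost twice as many independent increments. Its chance of staying in a given set is then at most about the *square* of the chance for one walk. This doubles the exponent.

**Contributions.** Section 2 defines the problem for $m$ clusterings and recalls the guarantee of ball growing. Section 3 shows that its exponent is optimal for even $D$ when $m$ is a large constant. Section 4 shows that, in the same setting, no polynomial time algorithm has a better approximation exponent unless $\mathrm P=\mathrm{NP}$. Section 5 derives lower bounds for covers, padded partitions and network decompositions of ordinary graphs. Table 1 lists the results, and the appendices contain the proofs.

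**Table 1.** Exponents of the loss, for fixed diameter. In the first two rows, the number of clusterings is an arbitrarily large constant. Each lower bound holds up to an arbitrary $\varepsilon>0$.

| Problem | Ball growing | Lower bound | Reference |
|---|---|---|---|
| Fraction of items kept, $D$ even | $2/D$ | $2/D$ | Corollary 1 |
| Approximation ratio, $D$ even | $2/D$ | $2/D$, unless $\mathrm P=\mathrm{NP}$ | Theorem 2 |
| Overlap of covers, diameter $\beta=4k-2$ | $4/(\beta+2)$ | $4/(\beta+4)$ | Theorem 3 |
| Colors of decompositions, diameter $d=2k-2$ | $2/(d+2)$ | $2/(d+3)$ | Theorem 4 |

**Borrowed tools.** Using both the distance and the spectrum of a BCH code in one Cayley graph goes back to Alon [1]. We also use the classical equilateral subset of the Hamming cube given by balanced cuts, Finner's inequality [8], and the argument of Szemerédi's cube lemma. The paths and hubs in our reduction are in the style of the reductions for bounded-diameter subgraphs in [2]. The new ingredient is the choice of items, with its analysis in Lemma 3.

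## 2 Comparison of many clusterings: formalization as a graph problem

### 2.1 The D-family-matching problem for m clusterings

An *instance* consists of $m\ge2$ partitions, called clusterings, of a set of $t$ items. We write $n$ for the total number of clusters, and $r$ for the smallest number of clusters in one clustering.

**Definition 1** (Intersection graph). *The intersection graph $G$ has one node for each cluster of each clustering. Two nodes are adjacent if their clusters share an item.*

The $m$ clusters containing an item are called *its nodes*. They form a clique of $G$. The *weak diameter* of a set of nodes is the largest distance between two of them, measured in the whole graph.

**Definition 2** ($D$-family-matching). *A $D$-family-matching is a family of disjoint sets of nodes, called meta-clusters, each inducing a subgraph of diameter at most $D$. An item is kept if all its nodes lie in the same meta-cluster. The score is the number of kept items, and $\Phi_D$ is the largest score. We write $\Phi_D^{\rm w}$ for the largest score when meta-clusters only need to have weak diameter at most $D$.*

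For $m=2$, the quantity $\Phi_D$ is the one introduced in [6]. Clearly $\Phi_D\le\Phi^{\rm w}_D\le t$. All our upper bounds on scores hold for $\Phi_D^{\rm w}$.

### 2.2 The guarantee of ball growing

The argument of [3] applies to any number of clusterings. We include it in Appendix B.

**Lemma 1.** *Let $k\ge1$. For every instance, a $2k$-family-matching of score at least $t\,r^{-1/k}$ can be computed in polynomial time.*

## 3 Ball growing has the optimal exponent at even diameters

### 3.1 The worst-case score

**Theorem 1.** *Let $h\ge4$ be even, let $b\ge1$ be an integer, and put $m=1+(h-1)b$. There is a constant $c=c(h,b)$ with the following property. For every integer $D\ge1$ and infinitely many $r$, there is an explicit instance with $m$ clusterings, each having $r$ clusters of equal size, such that*
$$\Phi^{\rm w}_D\le (cD)^c\;t\;r^{-\alpha},\qquad\text{where}\quad \alpha=\frac{2-2/h}{D+1/b}.$$

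With six clusterings ($h=6$, $b=1$) we get $\alpha=(5/3)/(D+1)$, whose leading constant already exceeds $8/5$. In general $\alpha\ge(2-2/h-2/b)/D$. Taking $h$ and $b$ of order $1/\varepsilon$ gives the following.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is $m=O(\varepsilon^{-2})$ such that, for every fixed $D\geq 1$, there are instances with $m$ clusterings, arbitrarily large $r$, and*
$$\Phi_D\le\Phi^{\rm w}_D\le t\,r^{-(2-\varepsilon)/D}.$$

Together with Lemma 1, this shows that the worst-case exponent, taken over all fixed $m$, is exactly $2/D$ for even $D$. For odd $D\ge3$ it lies between $2/D$ and $2/(D-1)$.

### 3.2 The instances

**The pattern.** Write $[j]=\{1,\dots,j\}$. Let $\mathcal A$ be the family of all subsets of $[h-1]$ of size $h/2$. Put
$$s=\binom{h-2}{h/2-1},\qquad a=2-\frac2h,\qquad I=[b]\times\mathcal A .$$
Each $u\in[h-1]$ belongs to $s$ members of $\mathcal A$. By double counting, $|\mathcal A|=as$ and $|I|=abs$. For $u\in[h-1]$ and $i\in[b]$, let
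$$P(u,i)=\{(i',A)\in I:\ i'\le i,\ u\in A\}.$$
The *pattern* $\mathcal P$ consists of these sets and the empty set. It has $m$ members.

**The generators.** Let $q$ be a power of two and let $K\ge1$ be an integer. Put $Q=q^s$ and $\Gamma=\mathbb F_q^K$. A *generator* is a vector
$$g(\theta)=(\theta,\theta^3,\dots,\theta^{2K-1})\in\Gamma,\qquad\theta\in\mathbb F_q .$$

**Definition 3** (The instance $\mathcal I(q,K)$). *An item consists of a point $x\in\Gamma$ and a pair $(\theta_j,\theta'_j)\in\mathbb F_q^2$ for every $j\in I$. Put $\sigma_j=g(\theta_j)+g(\theta'_j)$. The positions of the item are the points*
$$x_P=x+\sum_{j\in P}\sigma_j,\qquad P\in\mathcal P .$$
*For each $P\in\mathcal P$ there is one clustering, which groups the items by the value of $x_P$.*

Every clustering has $r=q^K$ clusters of equal size, and $t=rQ^{2ab}$. The *position* of a node is the value of $x_P$ that defines it. We say that a set $S\subseteq\Gamma$ *holds* an item if it contains all the positions of that item. The *density* of $S$ is $|S|/r$.

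### 3.3 Sets of small diameter hold few items

The first lemma will show that sets of small diameter have small density.

**Lemma 2.** *Let $K_0=Dbs$ and assume $K\ge K_0$.*

1. *Two positions of the same item differ by a sum of at most $2bs$ generators.*
2. *If two points of $\Gamma$ differ by a sum of at most $2K_0$ generators and agree in their first $K_0$ coordinates, then they are equal.*

The second lemma is the main estimate.

**Lemma 3.** *A set $S\subseteq\Gamma$ of density $\mu$ holds at most*
$$t\,\mu\left(\mu+\frac{(2K)^{2s}}{Q}\right)^{ab}$$
*items of $\mathcal I(q,K)$.*

*Sketch of the proof.* Fix the origin $x$. For each $u$, the positions $x_{P(u,1)},\dots,x_{P(u,b)}$ form a random walk of $b$ steps. Let $w(x)$ be the probability that one such walk stays in $S$. Each variable $\sigma_j$ is used by only $h/2$ of the $h-1$ walks. Finner's inequality then bounds the probability that all the walks stay in $S$ by $w(x)^a$. Since $a\le2$, the average of $w(x)^a$ is controlled by the Euclidean norm of $w$, and hence by the spectrum of the walk.

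Theorem 1 follows by taking $K=K_0+s$. The complete proofs are in Appendix C.

## 4 Beating ball growing is NP-hard

For even $D$, Lemma 1 approximates $\Phi_D$ within a factor $r^{2/D}\le n^{2/D}$. It does so by comparing its output with the trivial bound $t$. The next theorem shows that this already gives the best possible exponent.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $m=O(\varepsilon^{-2})$ such that, for every fixed even $D\ge2$, it is NP-hard to approximate $\Phi_D$ within a factor $n^{(2-\varepsilon)/D}$ on instances with $m$ clusterings. The same holds for $\Phi_D^{\rm w}$.*

The reduction, given in Appendix D, is deterministic and starts from the clique problem. The last coordinates of a position name a vertex of the input graph. We add shortcuts of length exactly $D$ between nodes that name equal or adjacent vertices. A large clique then gives a meta-cluster keeping many items. If all cliques are small, every meta-cluster has small density and Lemma 3 applies.

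## 5 Application to covers and network decompositions

The results of this section concern ordinary unweighted graphs. Their proofs are in Appendix E.

### 5.1 Neighborhood covers and padded partitions

A *neighborhood cover* of a graph is a family of vertex sets such that the closed neighborhood of every vertex lies in one of them. Its *overlap* is the largest number of sets containing the same vertex.

**Theorem 3.** *For every integer $\beta\ge2$ and every $\varepsilon>0$, there are $n$-vertex graphs, with $n$ arbitrarily large, having the following two properties.*

1. *Every neighborhood cover by sets of weak diameter at most $\beta$ has overlap at least $n^{4/(\beta+4)-\varepsilon}$.*
2. *For every random partition into sets of weak diameter at most $\beta$, there is a vertex whose closed neighborhood lies in a single part with probability at most $n^{-4/(\beta+4)+\varepsilon}$.*

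For fixed $k\ge2$, overlap $n^{1/k+o(1)}$ therefore requires diameter at least $4k-4$ in the worst case. The covers of [4] have diameter $4k-2$.

### 5.2 Network decompositions

A *$(d,\chi)$-network decomposition* partitions the vertices into sets of weak diameter at most $d$, and colors these sets with $\chi$ colors. No edge may join two distinct sets of the same color.

**Theorem 4.** *For every integer $d\ge0$ and every $\varepsilon>0$, there are $n$-vertex graphs, with $n$ arbitrarily large, in which every $(d,\chi)$-network decomposition has*
$$\chi\ge n^{2/(d+3)-\varepsilon}.$$

For fixed $k\ge2$, a decomposition with $n^{1/k+o(1)}$ colors therefore requires diameter at least $2k-3$ in the worst case. The decompositions of [13] have diameter $2k-2$.

## 6 Outlook

For many clusterings and even $D$, the worst-case score and the best approximation ratio both have exponent $2/D$, whether or not the girth conjecture holds. Three questions are left open.

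The first is the case of two clusterings, the original setting of [6]. Our gain comes from items with many nodes, so the method says nothing new there. The second is to close the remaining additive gaps, for odd $D$ and in Theorems 3 and 4. The third concerns growing diameters. The factor $(cD)^c$ in Theorem 1 does not affect the leading constant of the exponent as long as $D=o(\log r/\log\log r)$. Finding the sharp constant for $D$ of order $\log r$ seems to need a different graph.

## A Appendix - Table of notations

| Notation | Definition |
|---|---|
| $m$, $t$ | Numbers of clusterings and of items |
| $n$, $r$ | Total number of clusters; smallest number in one clustering |
| $\Phi_D$, $\Phi_D^{\rm w}$ | Best scores for induced diameter and for weak diameter |
| $h$, $b$ | An item of $\mathcal I(q,K)$ consists of $h-1$ walks of $b$ steps |
| $s=\binom{h-2}{h/2-1}$ | One step adds $2s$ generators |
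| $a=2-2/h$ | Factor gained in the exponent |
| $I$, $\mathcal P$ | Index set of the increments $\sigma_j$; pattern |
| $\Gamma=\mathbb F_q^K$ | Set of positions |
| $Q$, $K_0$ | $Q=q^s$ and $K_0=Dbs$ |

## B Appendix - The guarantee of ball growing

*Proof of Lemma 1.* Initially all items are *live*. We repeat the following round while the number $t'$ of live items is positive.

Let $G'$ be the intersection graph of the clusterings restricted to the live items, with empty clusters removed. It is a subgraph of $G$. Some node $v$ contains at least $t'/r$ live items. Let $B_i$ be the ball of radius $i$ around $v$ in $G'$, and let $W_i$ be the number of live items with a node in $B_i$. Since $W_0\ge t'/r$ and $W_k\le t'$, some $i\in[k]$ satisfies
$$W_{i-1}\ge r^{-1/k}W_i .$$
Output $B_i$ as a meta-cluster, and declare the $W_i$ items dead.

The set $B_i$ induces a subgraph of diameter at most $2k$. It keeps the $W_{i-1}$ live items with a node in $B_{i-1}$, because the nodes of a live item form a clique in $G'$. After the round, no node of $B_i$ contains a live item, so later meta-clusters are disjoint from $B_i$. Every item dies once, and each round keeps at least a fraction $r^{-1/k}$ of the items that die in it. □

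## C Appendix - Ball growing has the optimal exponent at even diameters

We use two published results.

**Weil–Carlitz–Uchiyama bound** [12, Theorem 5.38]. Let $q$ be a power of two and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. If $f\in\mathbb F_q[X]$ has odd degree $d$, then
$$\Big|\sum_{\theta\in\mathbb F_q}(-1)^{\mathrm{Tr}f(\theta)}\Big|\le(d-1)\sqrt q .$$

**Finner's inequality** [8], applied to indicator functions. Consider finitely many independent random variables, and events $E_u$ each determined by a specified subset of these variables. If every variable belongs to exactly $p\ge1$ of the subsets, then
$$\Pr\Big[\bigcap_uE_u\Big]\le\prod_u\Pr[E_u]^{1/p}.$$

### C.1 Distances

*Proof of Lemma 2.* (1) For $u\in[h-1]$, let $\mathcal A_u=\{A\in\mathcal A:u\in A\}$, so that $|\mathcal A_u|=s$. For $u\ne v$,
$$|\mathcal A_u\triangle\mathcal A_v|=2\binom{h-3}{h/2-1}=\binom{h-3}{h/2-1}+\binom{h-3}{h/2-2}=s .$$
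A member of $\mathcal P$ meets each block $\{i\}\times\mathcal A$ either in the empty set or in some $\{i\}\times\mathcal A_u$. Hence $|P\triangle P'|\le bs$ for all $P,P'\in\mathcal P$. In characteristic two,
$$x_P-x_{P'}=\sum_{j\in P\triangle P'}\sigma_j ,$$
which is a sum of at most $2bs$ generators.

(2) Cancel equal generators in pairs and discard $g(0)=0$. The difference of the two points becomes $\sum_{\theta\in\Theta}g(\theta)$, where $\Theta$ is a set of at most $2K_0$ distinct nonzero elements.

Let $p_i=\sum_{\theta\in\Theta}\theta^i$. By assumption, $p_i=0$ for all odd $i$ with $1\le i\le2K_0-1$. Since $p_{2i}=p_i^2$, we get $p_i=0$ for all $i\in[2K_0]$. If $\Theta$ were nonempty, the square matrix $(\theta^i)_{1\le i\le|\Theta|,\ \theta\in\Theta}$ would send the all-ones vector to zero. This is impossible, because it is a Vandermonde matrix with columns scaled by nonzero elements. So $\Theta$ is empty and the two points are equal. □

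### C.2 The main estimate

*Proof of Lemma 3.* We may assume that $S$ is nonempty. Put $\lambda=\mu+(2K)^{2s}/Q$.

**One step.** Define an operator $T$ on real functions on $\Gamma$ by
$$(Tf)(x)=\mathbb E\,f\big(x+g(\theta_1)+\dots+g(\theta_{2s})\big),$$
where the $\theta_i$ are independent and uniform in $\mathbb F_q$. The characters $x\mapsto(-1)^{\mathrm{Tr}(\xi\cdot x)}$, for $\xi\in\Gamma$, form an orthogonal basis of eigenvectors. The eigenvalue at $\xi$ is
$$\Big(\frac1q\sum_{\theta\in\mathbb F_q}(-1)^{\mathrm{Tr}(\xi\cdot g(\theta))}\Big)^{2s}.$$
For $\xi\ne0$, the polynomial $\xi\cdot g(\theta)$ has odd degree less than $2K$. The eigenvalue then lies between $0$ and $(2K/\sqrt q)^{2s}=(2K)^{2s}/Q$.

Thus $T=J+R$, where $J$ replaces a function by its mean, and the Euclidean operator norm of $R$ is at most $(2K)^{2s}/Q$. Let $\Pi$ be multiplication by the indicator function $\mathbf 1_S$. The matrix of $\Pi J\Pi$ has entries $1/r$ on $S\times S$ and zero elsewhere, so its norm is $\mu$. Therefore
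$$\|\Pi T\Pi\|\le\lambda .$$

**One walk.** Choose an item uniformly at random, and condition on its origin $x\in S$. For $u\in[h-1]$, let $E_u$ be the event that $x_{P(u,i)}\in S$ for all $i\in[b]$.

The $i$-th increment of the sequence $x,x_{P(u,1)},\dots,x_{P(u,b)}$ is $\sum_{A\in\mathcal A_u}\sigma_{(i,A)}$. These $b$ increments are independent, and each is a sum of $2s$ independent uniform generators. Hence, for every $u$,
$$\Pr[E_u\mid x]=w(x),\qquad\text{where } w=(\Pi T\Pi)^b\,\mathbf 1_S .$$
The norm bound gives
$$\sum_{x\in S}w(x)^2\le\lambda^{2b}|S| .\tag{1}$$

**All the walks.** Given $x$, the pairs $(\theta_j,\theta_j')$, for $j\in I$, are independent. The event $E_u$ is determined by the pairs with $j=(i,A)$ and $u\in A$. Every pair is thus used by exactly $h/2$ of the $h-1$ events. By Finner's inequality,
$$\Pr\Big[\bigcap_{u}E_u\ \Big|\ x\Big]\le w(x)^{2(h-1)/h}=w(x)^a .\tag{2}$$

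The set $S$ holds the item exactly when $x\in S$ and all the events $E_u$ occur. Since $a\le2$, the function $y\mapsto y^{a/2}$ is concave. By (2), Jensen's inequality and (1), the fraction of items held by $S$ is at most
$$\frac1r\sum_{x\in S}w(x)^a\ \le\ \mu\Big(\frac1{|S|}\sum_{x\in S}w(x)^2\Big)^{a/2}\ \le\ \mu\lambda^{ab}.\qquad\square$$

We record the form in which Lemma 3 is used. Put $C_K=\big(2(2K)^{2s}\big)^{ab}$. Then
$$\text{a set } S \text{ of density at most } 1/Q \text{ holds at most } C_K\,\frac{|S|}{r}\,t\,Q^{-ab}\text{ items.}\tag{3}$$

### C.3 The worst-case score

*Proof of Theorem 1.* Take $\mathcal I(q,K)$ with $K=K_0+s=(Db+1)s$, where $q$ is any power of two. Then $r=Q^{Db+1}$, so $Q^{-ab}=r^{-\alpha}$.

Let $M_1,M_2,\dots$ be disjoint sets of nodes of weak diameter at most $D$. Let $S_i$ be the set of positions of the nodes of $M_i$. By Lemma 2(1), two points of $S_i$ differ by a sum of at most $2Dbs=2K_0$ generators. By Lemma 2(2), the projection on the first $K_0$ coordinates is injective on $S_i$. So $S_i$ has density at most $q^{K_0-K}=1/Q$.

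Every item kept by $M_i$ is held by $S_i$. Moreover $\sum_i|S_i|\le\sum_i|M_i|\le mr$. Summing (3) over $i$ gives
$$\Phi_D^{\rm w}\le m\,C_K\,t\,r^{-\alpha}.$$
Finally $K\le2Dbs$, so $mC_K\le(cD)^c$ for a constant $c$ depending only on $h$ and $b$. □

## D Appendix - Beating ball growing is NP-hard

We use the theorem of Håstad [9], in the deterministic form due to Zuckerman [16]. For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $\nu$-vertex graphs with clique number at least $\nu^{1-\eta}$ from those with clique number at most $\nu^\eta$.

### D.1 Dense sets hold many items

**Lemma 4.** *A set $S\subseteq\Gamma$ of density $\mu$ holds at least $t\,\mu^{2^{|I|}}$ items of $\mathcal I(q,K)$.*

*Proof of Lemma 4.* Let $U\subseteq\Gamma$ have density $\rho$, and let $\sigma=g(\theta)+g(\theta')$ with $\theta,\theta'$ independent and uniform. The expected density of $U\cap(U+\sigma)$ is
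$$\mathbb E_{y\in\Gamma}\Big(\mathbb E_\theta\,\mathbf 1_U(y+g(\theta))\Big)^2\ge\rho^2 .$$
Number the elements of $I$ from $1$ to $|I|$. Put $U_0=S$ and $U_j=U_{j-1}\cap(U_{j-1}+\sigma_j)$. The variable $\sigma_j$ is independent of $U_{j-1}$. By induction and convexity, the expected density of $U_j$ is at least $\mu^{2^j}$. If $x\in U_{|I|}$, then $x+\sum_{j\in P}\sigma_j\in S$ for every $P\subseteq I$, so $S$ holds the item. □

### D.2 The reduction

Let $D=2k$. Choose integers $h$ and $b$ of order $1/\varepsilon$, both at least $8/\varepsilon$, with $h$ even. Then $m=O(\varepsilon^{-2})$. Since $D\ge2$,
$$\frac{ab-1}{Db+4}\ \ge\ \frac{(2-2/h-1/b)(1-2/b)}{D}\ \ge\ \frac{2-2/h-5/b}{D}\ >\ \frac{2-\varepsilon}{D}.\tag{4}$$
Put $\eta=2^{-|I|-1}$. In the rest of this appendix, implied constants depend only on $D$ and $\varepsilon$.

Let $X$ be a graph with $\nu$ vertices. Let $q\geq 2$ be the least power of two with $Q^2=q^{2s}\ge\nu$, so that $Q^2=O(\nu)$. Add isolated vertices to $X$ and identify its vertex set with $\mathbb F_q^{2s}$.

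Take $\mathcal I(q,K)$ with $K=K_0+2s$. We call its nodes and items *old*. We continue to write $r=Q^{Db+2}$ and $t=rQ^{2ab}$ for its parameters. The *label* of a point of $\Gamma$ is the vertex of $X$ given by its last $2s$ coordinates. The label of an old node is the label of its position.

**Definition 4** (The extended instance). *Add the following nodes and links.*

- *For every old node $v$, add a private chain $v=v_0,v_1,\dots,v_{k-1}$, with a link between consecutive nodes. Assign the new nodes to clusterings so that consecutive nodes belong to different clusterings. Call $v_{k-1}$ the tip of $v$. For $k=1$, the tip is $v$ itself.*
- *For every clique $e$ of $X$ with one or two vertices, add three hubs $(e,1)$, $(e,2)$, $(e,3)$. The hub $(e,i)$ belongs to the $i$-th clustering. Link any two hubs in different clusterings.*
- *Link the tip of $v$ to $(e,i)$ whenever the label of $v$ is in $e$ and the tip is not in the $i$-th clustering.*

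*For every link, create one new item. Put it in the two linked clusters, and in a new singleton cluster of each of the other $m-2$ clusterings.*

The result is again a family of $m$ partitions. There are $O(rQ^2+Q^8)$ links, and this is $O(rQ^2)$ because $r\ge Q^6$. Hence the number of new items is $O(rQ^2)$, and
$$n=O(rQ^2)=O(Q^{Db+4}).\tag{5}$$
The construction takes time polynomial in $\nu$. It creates no new edge between old nodes. The neighbors of a new singleton cluster form a clique, so such a cluster is never an interior node of a shortest path.

### D.3 Analysis

**Lemma 5.** *If $X$ has a clique of size at least $\nu^{1-\eta}$, then the extended instance has $\Phi_D=\Omega(rQ^{2ab-1})$.*

*Proof of Lemma 5.* Let $Y$ be such a clique. Let $M$ consist of the old nodes with label in $Y$, their chains, and the hubs $(e,i)$ with $e\subseteq Y$.

Any two tips or hubs of $M$ have a common neighbor in $M$. To see this, choose $i\in\{1,2,3\}$ such that neither lies in the $i$-th clustering. Choose $e\subseteq Y$, of size one or two, containing the label of $v$ for each of the two nodes that is the tip of an old node $v$. The hub $(e,i)$ is linked to both.

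Every other node of $M$ is within distance $k-1$ of a tip, along its chain. So $M$ induces a subgraph of diameter at most $2(k-1)+2=D$.

The points with label in $Y$ form a set of density $|Y|/Q^2=\Omega(Q^{-2\eta})$. The meta-cluster $M$ keeps every old item held by this set. By Lemma 4 and the choice of $\eta$, there are $\Omega(t/Q)$ such items. □

**Lemma 6.** *If all cliques of $X$ have size at most $\nu^\eta$, then the extended instance has $\Phi_D^{\rm w}=O(rQ^{ab})$.*

*Proof of Lemma 6.* Let $M$ have weak diameter at most $D$, and let $S$ be the set of positions of its old nodes. Consider old nodes $v,v'\in M$ whose positions are distinct but agree in the first $K_0$ coordinates. Their labels are then distinct. We claim that these labels are adjacent in $X$.

Take a shortest path from $v$ to $v'$. Its length is at most $2k$. By Lemma 2, it cannot consist of old nodes only. It contains no new singleton cluster, and a chain can only be left at its old node or through a hub. So the path contains a hub $(e,i)$.

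A shortest path from an old node to a hub must run through a whole chain and then use a link from its tip. It therefore has length at least $k$, with equality only if the label of the old node is in the clique indexing the hub. Both parts of our path must have length exactly $k$. Hence both labels lie in $e$, which proves the claim.

The points of $S$ with given first $K_0$ coordinates thus have labels forming a clique. There are at most $\nu^\eta\le Q$ of them, out of $Q^2$ possibilities. So $S$ has density at most $1/Q$.

Now sum (3) over a family of disjoint meta-clusters, using that there are $mr$ old nodes. The family keeps $O(tQ^{-ab})=O(rQ^{ab})$ old items. It keeps $O(rQ^2)$ new items, and $ab\ge2$. □

*Proof of Theorem 2.* Recall that $\Phi_D\le\Phi_D^{\rm w}$. For each of these two quantities, Lemmas 5 and 6 give a gap of $\Omega(Q^{ab-1})$ between the two cases of the clique problem. By (4) and (5),
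$$n^{(2-\varepsilon)/D}=o(Q^{ab-1}).$$
An approximation within $n^{(2-\varepsilon)/D}$ would therefore distinguish the two cases for all large $\nu$. □

## E Appendix - Application to covers and network decompositions

### E.1 A sparse set system

In a set system, call two points *adjacent* if some member contains both. Distances between points refer to this adjacency. Members may be repeated, and are counted with multiplicity.

**Lemma 7.** *Let $D\ge1$ be an integer and let $0<\gamma<2/D$. There is a constant $C$ such that, for infinitely many $r$, there is a system of $\lceil r^{1+\gamma}\rceil$ nonempty subsets of an $r$-point set with the following property. Every set $S$ of points at pairwise distance at most $D$ contains at most $C|S|$ members.*

*Proof of Lemma 7.* Choose $h$ and $b$ so that the exponent $\alpha$ of Theorem 1 exceeds $\gamma$. Put $\delta=(\alpha-\gamma)/2$ and $C=\lceil2/\delta\rceil$. Take the instance used in the proof of Theorem 1, and draw $N=\lceil r^{1+\gamma}\rceil$ of its items independently and uniformly. The points of the system are the elements of $\Gamma$. Its members are the sets of positions of the drawn items.

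By Lemma 2, whatever the draw, a set of points at pairwise distance at most $D$ has density at most $1/Q$. So it suffices to treat all nonempty sets $S$ of density at most $1/Q$.

By (3), such a set holds a random item with probability $p\le C_K|S|r^{-1-\alpha}$. For large $r$, the probability that it holds at least $C|S|$ of the drawn items is at most
$$\binom{N}{C|S|}p^{C|S|}\le\Big(\frac{eNp}{C|S|}\Big)^{C|S|}\le\big(2eC_K\,r^{-2\delta}\big)^{C|S|}\le r^{-\delta C|S|}\le r^{-2|S|}.$$
There are at most $r^i$ sets of size $i$. The total probability of failure is therefore at most $\sum_{i\ge1}r^{-i}<1$. □

### E.2 Proofs of the lower bounds

In both proofs, $N=\lceil r^{1+\gamma}\rceil$ is the number of members of the system given by Lemma 7.

*Proof of Theorem 3.* Apply Lemma 7 with $D=\lfloor\beta/2\rfloor$. Let $H$ be the bipartite incidence graph between points and members. It has $n=r+N=\Theta(r^{1+\gamma})$ vertices.

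Let $U$ be a vertex set of weak diameter at most $\beta$ in $H$, and let $S$ be its set of points. These points are at pairwise distance at most $D$ in the set system. Hence $U$ contains the closed neighborhoods of at most $C|S|$ members.

(1) Let $S_1,S_2,\dots$ be the point sets of the sets of a neighborhood cover. Then $N\le C\sum_i|S_i|$. So some point belongs to at least
$$\frac{N}{Cr}=\Omega\big(n^{\gamma/(1+\gamma)}\big)$$
sets of the cover.

(2) In any partition, the closed neighborhoods of at most $Cr$ members lie in a single part. By averaging, in a random partition some member has this property with probability at most $Cr/N=O(n^{-\gamma/(1+\gamma)})$.

As $\gamma$ tends to $2/D$, the exponent $\gamma/(1+\gamma)$ tends to $2/(D+2)$, which is at least $4/(\beta+4)$. Both statements follow by choosing $\gamma$ close to $2/D$ and then $r$ large. □

*Proof of Theorem 4.* Apply Lemma 7 with $D=d+1$. Let $H$ be the graph whose $n=N$ vertices are the members, two of them being adjacent if they intersect.

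Consider a $(d,\chi)$-network decomposition of $H$. For each part $U$, let $S_U$ be the union of its members. Two points of $S_U$ are joined by a sequence of at most $d+1$ members, with consecutive ones intersecting. They are therefore at distance at most $D$. By Lemma 7, $|U|\le C|S_U|$.

Distinct parts of the same color have disjoint sets $S_U$, since no edge joins them. Each color thus covers at most $Cr$ vertices, and
$$\chi\ge\frac N{Cr}=\Omega\big(n^{\gamma/(1+\gamma)}\big).$$
As $\gamma$ tends to $2/(d+1)$, the exponent tends to $2/(d+3)$. The theorem follows by choosing $\gamma$ close to this limit and then $r$ large. □
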